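# Separating Invalid Instruments from Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for selecting valid instrumental variables (IVs) look for instruments whose estimands agree. Under heterogeneous effects, valid instruments disagree too. We show that the two sources of disagreement can be separated when there are many independent instruments. Each individual may have their own first-stage coefficients and their own response to treatment, with arbitrary dependence between the two. Heterogeneity then confines the reduced form to a thin ellipsoid that can be learned from the first stage alone. With $J$ instruments and $n$ observations, a plurality rule allows the causal and direct parts of the reduced form to be recovered at the minimax rate $J^{-1/2}+(J/n)^{1/4}$. We also give conditions for oracle selection. The procedures cover binary treatments and multiple continuous treatments.

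## 1 Introduction

A researcher with several instruments can compute a just-identified estimate from each. If these estimates differ by more than sampling error, there are two explanations:

- **(a) Invalidity:** some instruments affect the outcome directly.
- **(b) Heterogeneity:** different instruments move different people, and so identify different local average treatment effects (LATEs; Imbens and Angrist 1994).

Selection methods assume (b) away in order to detect (a). Apfel and Liang (2024) end their paper by naming the separation of the two in general cases as an important open problem. In this paper we solve it for models with many independent instruments and an individual-specific linear first-stage index.

The solution builds on their extension of plurality to multiple regressors. We show that one regressor with heterogeneous effects behaves like several regressors with constant effects. The first stages of these additional regressors are the eigenvectors of the second-moment matrix of the individual first-stage coefficients. The variance of the index limits the trace of that matrix, so only a few eigenvectors matter, however rich the heterogeneity is.

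Previous work on selection uses a majority rule (Han 2008; Kang et al. 2016) or a plurality rule (Guo et al. 2018; Windmeijer et al. 2021). Apfel and Liang (2024) and Mei et al. (2026) allow several regressors. In all these papers the valid instruments share an estimand. The preprint *On Instrument Selection Under Heterogeneity* (2026) shows that selection can otherwise fail even when most instruments are valid.

Under heterogeneity, Kitagawa (2015) and Sun and Wüthrich (2025) use inequalities that refute some violations. Heckman and Vytlacil (2005) obtain equalities from a selection index common to all individuals, and Apfel et al. (2022) apply plurality among instruments with identical compliers. Mogstad et al. (2021) explain why a common index is restrictive when there are several instruments. We do not assume one.

We make three contributions:

1. Under a plurality rule we recover the causal part of the reduced form for almost all instruments, including invalid ones. The rate is minimax optimal. Under a majority rule the estimator needs only convex optimization.
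2. If violations are bounded away from zero and no instrument has compliers of its own, we select the valid set exactly. This extends the oracle property to heterogeneous effects.
3. If direct effects are dispersed, the valid set may be arbitrary. Even with unlimited data, heterogeneity can then force misclassification of order $J^{2/3}$ instruments, and it cannot force more.

Several ingredients are borrowed. The role of the covariance between effects and first-stage coefficients is familiar from Heckman and Vytlacil (1998). Our first-stage estimator follows Hildreth and Houck (1968) and the principal Hessian directions of Li (1992). We treat direct effects as random, as do Kolesár et al. (2015), but replace their orthogonality condition by a condition on the mode, in the spirit of Hartwig et al. (2017).

Section 2 presents the model. Section 3 gives the procedures and their properties, Section 4 gives lower bounds, and Section 5 concludes. The appendices discuss the assumptions and contain the proofs.

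## 2 Model and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm. For a vector, $\|\cdot\|_{[m]}$ is the Euclidean norm of its $m$ entries of largest absolute value. For a symmetric matrix, $\|\cdot\|_{(k)}$ is the largest operator norm of a $k\times k$ principal submatrix. The standard normal distribution function and density are $\Phi$ and $\phi$. Positive constants $c,C$ depend only on the constants in the assumptions. The number $P$ of treatments is fixed, and $3\le J\le n$.

### 2.1 Model Setup

We observe $n$ independent copies of $(Y,D,Z)$, where

$$Y=y(D,U)+g(Z,U),\qquad S=v+\sum_{j=1}^J\gamma_jZ_j .\tag{1}$$

The unobserved type $U$ has arbitrary dimension, and both terms of $Y$ are integrable. The vectors $v,\gamma_1,\dots,\gamma_J\in\mathbb R^P$ are functions of $U$. The index $S$ determines the treatment, $y$ is the individual's response to treatment, and $g$ contains the direct effects. Fix a known constant $A\ge1$.

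**Assumption 1 (Instruments).** The variables $Z_1,\dots,Z_J,U$ are independent, with $EZ_j=0$, $EZ_j^2=1$ and $|Z_j|\le A$. Moreover $EY^2\le A$ and $E\|\gamma_j\|^2\le A/J$.

The last condition says that the index has bounded variation due to the instruments, and that no instrument dominates it.

**Assumption 2 (Treatment).** One of the following holds.

- **(C) Continuous treatments.** $D=S$ and $E\|D\|^8\le A$. The gradient $\nabla y(\cdot,U)$ is $A$-Lipschitz, and $E\|\nabla y(D,U)\|^2\le A$.
- **(B) Binary treatment.** $P=1$, $Z_j=\pm1$, $D=1\{S+\varepsilon\ge0\}$ and $y(D,U)=\tau D$. Here $\tau$ and $\varepsilon$ are functions of $U$, and $\varepsilon\sim N(0,1)$ is independent of $(v,\gamma)$. We have $|v|\le A$, $\gamma_j^2\le A/J$ and $J^{-1/2}\sum_j\gamma_j\ge1/A$. The marginal effect $E[\tau\mid v,\gamma,\varepsilon=e]$ is bounded by $A$ and $A$-Lipschitz in $e$.

Both cases allow selection on gains, and both allow defiers of any single instrument.

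We multiply all reduced-form coefficients by $\sqrt J$, which puts them on a scale of order one:

$$\Gamma_j=\sqrt J\,E[Z_jY],\qquad \pi_j=\sqrt J\,E[Z_jD],$$

$$h_j=\sqrt J\,E[Z_j\,y(D,U)],\qquad \alpha_j=\sqrt J\,E[Z_j\,g(Z,U)].$$

Then $\Gamma=h+\alpha$ and $\|\pi_j\|\le C$. The task is to split $\Gamma$ into its causal part $h$ and its direct part $\alpha$.

**Definition 1.** Instrument $j$ is valid if $\alpha_j=0$. The set of valid instruments is $\mathcal V$.

In case (B), if instrument $j$ has compliers and no defiers, then $h_j/\pi_j$ is the average effect for its compliers. This holds whether or not the instrument is valid.

### 2.2 Heterogeneity as Additional Regressors

Define the positive semidefinite matrix $G$ by

$$G_{jk}=J\,E[\gamma_j'\gamma_k].$$

It measures the extent to which instruments $j$ and $k$ move the same people. Its diagonal entries are at most $A$.

**Theorem 1 (The heterogeneity ellipsoid).** Under Assumptions 1 and 2 there is a vector $h^0=G^{1/2}b$ with $\|b\|\le C$ and $\|h-h^0\|_\infty\le CJ^{-1/2}$.

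Up to a small remainder, therefore,

$$\Gamma=G^{1/2}b+\alpha .\tag{2}$$

This is the reduced form of a constant-effects model with first-stage matrix $G^{1/2}$ and coefficient vector $b$.

Equation (2) has $J$ regressors, but few of them matter. Let $H_p$ be the span of the $p$ leading eigenvectors of $G$. Since $\operatorname{tr}G\le AJ$, all remaining eigenvalues are at most $AJ/p$. Hence

$$J^{-1/2}\operatorname{dist}(h,H_p)\le Cp^{-1/2}.\tag{3}$$

The number of regressors needed for a given accuracy does not depend on $J$.

### 2.3 Assumptions on the Direct Effects

A count of valid instruments cannot be sufficient under heterogeneity. If the invalid instruments are exactly those that move one type of person, their direct effects can be relabelled as that type's treatment effect (Appendix A.1).

We rule out such alignment by regarding the population as drawn at random before the sample is taken. Assumptions 1 and 2 hold for every realized population, and the quantities in Sections 2.1 and 2.2 refer to that population. From here on, probabilities cover both draws unless stated otherwise. Let $\Lambda$ be the realized law of $(Z,v,\gamma)$.

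**Assumption 3 (Plurality).** Given $\Lambda$, the $\alpha_j$ are independent. For some $\kappa>0$, a known $w\in(0,\infty]$ and every $j$,

$$\Pr(\alpha_j=0\mid\Lambda)\ \ge\ \kappa+\sup_{q\in\mathbb R}\Pr(\alpha_j\ne0,\ |\alpha_j-q|<w\mid\Lambda).$$

Each instrument is thus more likely to be valid than to fall in any one invalid group. The case $w=\infty$ is a majority rule.

The law of $\alpha_j$ may depend on $j$ and on $\Lambda$. Direct effects may all have one sign, be proportional to instrument strength, or be local to zero. The treatment effects may depend on $\alpha$ in any way.

The next assumption is an alternative that leaves $\mathcal V$ unrestricted.

**Assumption 4 (Dispersion).** Given $\Lambda$ and $\mathcal V$, the $\alpha_j$ with $j\notin\mathcal V$ are independent and have densities bounded by $A$.

## 3 IV Selection and Estimation Method

Let $\hat\Gamma$ and $\hat\pi$ be the sample analogues of $\Gamma$ and of the $J\times P$ matrix $\pi$. Put

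$$R_n=J^{-1/2}+(J/n)^{1/4}.$$

Asymptotic statements refer to $J\to\infty$ and $n/J\to\infty$.

### 3.1 Estimating the Ellipsoid

In case (C), the off-diagonal entries of $G$ appear in the conditional second moment of the treatment. We use

$$Q=\|D\|^2/2,\qquad \zeta=Z.$$

For a binary treatment the second moment adds nothing to the mean. We instead reweight the instruments towards values at which everybody's treatment probability is low and, on average, convex in the index. Interactions between instruments then reveal shared compliers. With $\mu=-A(A+1)/\sqrt J$, we use

$$Q=D\prod_{j=1}^J(1+\mu Z_j),\qquad \zeta_j=\frac{Z_j-\mu}{1-\mu^2}.$$

In both cases, for $1\le x\le n$, let $\hat M_x$ have zero diagonal and off-diagonal entries

$$(\hat M_x)_{jk}=\frac Jn\sum_{i=1}^n\min\{Q_i,\sqrt{n/x}\}\,\zeta_{ij}\zeta_{ik}.$$

In case (B), set $\hat M_x=0$ if $J$ is below a constant $J_0(A)$.

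**Lemma 1.** Under Assumptions 1 and 2 there is a matrix $M$, determined by $\Lambda$, with $cG\preceq M\preceq G$ and the following property. Given the population, for each unit vector $u$ and each $s\ge1$,

$$\Pr\Big(|u'(\hat M_x-M)u|>C\big(1+sJ\sqrt{x/n}\big)\Big)\le2e^{-sx}.$$

By Theorem 1 and Lemma 1, there is a constant $B=B(A)$ with

$$|a'h^0|\le B\,(a'Ma)^{1/2}\quad\text{for all }a\in\mathbb R^J.\tag{4}$$

**Algorithm 1 (Ellipsoid).** The input is an integer $1\le m\le J$.

1. Set $k=\min(2m,J)$ and $x=k\log(eJ/k)$.
2. Among positive semidefinite matrices with diagonal entries at most $A$, let $\tilde M$ be closest to $\hat M_x$ in the norm $\|\cdot\|_{(k)}$.
3. Return $\mathcal E=\{\tilde M^{1/2}b:\|b\|\le B\}$.

The algorithm does not use the outcome. Except in Section 3.4 we take $m=J$, and Step 2 is then a semidefinite program.

This already yields a test of overidentifying restrictions that tolerates heterogeneity. It needs no assumption on how the direct effects arise.

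**Corollary 1.** Let $\hat d=J^{-1/2}\operatorname{dist}(\hat\Gamma,\mathcal E)$. Under Assumptions 1 and 2, $\hat d=O_p(R_n)$ if all instruments are valid. For any $\alpha$ and $p$,

$$\hat d\ge J^{-1/2}\operatorname{dist}(\alpha,H_p)-Cp^{-1/2}-O_p(R_n).$$

### 3.2 Separating Causal and Direct Effects

We now apply plurality to equation (2). Let $\rho(z)=\min(|z|,w)$.

**Algorithm 2 (Plurality fit).**

1. Choose $\hat h\in\arg\min_{f\in\mathcal E}\sum_j\rho(\hat\Gamma_j-f_j)$.
2. Set $\hat\alpha=\hat\Gamma-\hat h$ and $\hat\theta=(\hat\pi'\hat\pi)^{-1}\hat\pi'\hat h$.

The target of $\hat\theta$ is $\theta=(\pi'\pi)^{-1}\pi'h$, the two-stage least squares (2SLS) estimand that would obtain without direct effects. In case (B) without defiers, it is a convex combination of the instruments' LATEs.

**Theorem 2 (Separation).** Under Assumptions 1–3,

$$E\,\frac1J\sum_{j=1}^J\Big(|\hat h_j-h_j|+|\hat\alpha_j-\alpha_j|\Big)\le CR_n .$$

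If also $\pi'\pi/J\succeq I/A$, then $\hat\theta-\theta=O_p(R_n)$. When $w=\infty$, only the indicators $1\{\alpha_j=0\}$ need be independent given $\Lambda$.

For $w=\infty$, Step 1 is a least absolute deviations regression with a norm constraint. No lower bound on the size of violations is required.

### 3.3 Oracle Selection and Estimation Property

Exact selection needs one more condition. If an instrument moves people whom no other instrument moves, the others carry no information about its LATE.

**Assumption 5 (Shared compliers).** For every $\eta>0$ there is $K<\infty$ such that, for all large $J$ and every $j$, some $a\in\mathbb R^J$ satisfies

$$\|a\|^2\le K/J,\qquad (e_j-a)'G(e_j-a)\le\eta^2 .$$

Here $e_j$ is the $j$th coordinate vector. The second expression is $J$ times the mean squared error of approximating $\gamma_j$ by $\sum_ka_k\gamma_k$.

For example, suppose that $P=1$ and instruments work through a fixed number of channels. Then $\gamma_j=\lambda_j'\xi/\sqrt J$, where $\xi$ is an individual-specific vector of sensitivities. If the loadings $\lambda_j$ are bounded and $J^{-1}\sum_l\lambda_l\lambda_l'\succeq cI$, the assumption holds with $a_k=\lambda_k'(\sum_l\lambda_l\lambda_l')^{-1}\lambda_j$. Every valid instrument can have a different LATE in this example.

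**Algorithm 3 (Selection).** Put $\bar R_n=J^{-1/2}+(J\log J/n)^{1/4}$ and $\ell=\bar R_n^{1/4}$.

1. On half of the sample, compute $\tilde M$, $\hat h$ and $\hat a=(\tilde M+J\ell I)^{-1}\hat h$.
2. On the other half, compute $\hat M_{\log J}$, and set $\check h=\hat M_{\log J}\,\hat a$.
3. Select $\hat{\mathcal V}=\{j:|\hat\Gamma_j-\check h_j|\le w_0/2\}$.

**Theorem 3 (Oracle property).** Let Assumptions 1–3 and 5 hold. Suppose that $|\alpha_j|\ge w_0$ for all invalid $j$, where $w_0>0$ is fixed. If $J\to\infty$ and $J\log J/n\to0$, then

$$\|\check h-h\|_\infty\overset p\to0\qquad\text{and}\qquad\Pr(\hat{\mathcal V}=\mathcal V)\to1 .$$

Consider the full-sample 2SLS estimator that uses $\hat{\mathcal V}$ as instruments and the other candidates as controls. It equals the oracle estimator with probability tending to one, so it has the same limiting distribution whenever the oracle has one.

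### 3.4 Selection without a Plurality Rule

Under Assumption 4 we select the largest set of instruments that heterogeneity can reconcile. Put

$$t_n=J^{-1/3}+\Big(\frac{J\log(en/J)}{n}\Big)^{1/5}.$$

Run Algorithm 1 with $m=\min(\lceil Jt_n\rceil,J)$. For a sufficiently large constant $C_0=C_0(A)$, define the family of $f\in\mathcal E$ as

$$\mathcal F(f)=\{j:|\hat\Gamma_j-f_j|\le C_0t_n\},$$

and let $\tilde{\mathcal V}$ be a largest family.

**Theorem 4 (Largest family).** Under Assumptions 1, 2 and 4,

$$E|\tilde{\mathcal V}\,\triangle\,\mathcal V|\le CJt_n .$$

If also $\pi_{\mathcal V}'\pi_{\mathcal V}/J\succeq I/A$, then

$$(\hat\pi_{\tilde{\mathcal V}}'\hat\pi_{\tilde{\mathcal V}})^{-1}\hat\pi_{\tilde{\mathcal V}}'\hat\Gamma_{\tilde{\mathcal V}}=(\pi_{\mathcal V}'\pi_{\mathcal V})^{-1}\pi_{\mathcal V}'h_{\mathcal V}+O_p(t_n).$$

The first term on the right is the oracle 2SLS estimand. For constant effects, Mei et al. (2026, Proposition 1) show that continuously distributed coefficients give a false value at most $P$ votes. Under heterogeneity, the number of invalid instruments that can be reconciled is instead of order at most $J^{2/3}$.

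## 4 Lower Bounds

Our procedures use only a few moments of the data. The next result shows that the rest of the distribution cannot improve their worst-case rates. Infima are over all procedures. Suprema are over random populations that satisfy Assumptions 1 and 2(C) with $P=1$, together with the assumption indicated.

**Theorem 5 (Optimality).** Let $A$ exceed an absolute constant and let $\kappa\le1/2$. Then

$$\inf_{\hat\alpha}\ \sup_{\text{Ass. 3}}\ E\,\frac{\|\hat\alpha-\alpha\|_1}{J}\ge c\big\{J^{-1/2}+(J/n)^{1/4}\big\},$$

and the same bound holds for estimating $h$. Moreover,

$$\inf_{\hat{\mathcal V}}\ \sup_{\text{Ass. 4}}\ E\,\frac{|\hat{\mathcal V}\,\triangle\,\mathcal V|}{J}\ge c\big\{J^{-1/3}+(J/n)^{1/5}\big\}.$$

The bounds hold already for binary instruments and outcomes linear in the treatment. Theorem 2 is therefore sharp up to a constant. Theorem 4 is sharp up to the factor $\log^{1/5}(en/J)$ in its second term. The first term in each bound is a failure of identification and remains when the distribution of the data is known.

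## 5 Conclusion

Heterogeneous effects restrict the reduced form to an ellipsoid that the first stage reveals. With many instruments the ellipsoid is thin enough for a plurality rule to work, for both continuous and binary treatments.

The analysis has limits. The instruments are independent, and the tuning constants use known bounds. The optimization problems are not convex for finite $w$ or in Section 3.4, and we report no simulations. Our lower bounds concern continuous treatments, and we do not claim that $R_n$ is optimal for the single parameter $\theta$. Correlated instruments and uniformly valid confidence sets are natural next steps.

## Appendix A. Discussion of the Assumptions

Here and in Appendix B.7, the $Z_j$ are fair signs and $u,v$ are independent standard normal variables. Half of the population is of a *base type*, with $D=v+J^{-1/2}\sum_jZ_j$, no treatment effect and $Y=u$. This makes all instruments relevant. We describe the other half.

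### A.1 A Count of Valid Instruments Is Not Enough

Fix a set $T$ of instruments and put $X=J^{-1/2}\sum_{j\in T}Z_j$. Let the other half have $D=v+X$ and $Y=u+X$. These data arise from a treatment effect of one with all instruments valid. They also arise from an effect of zero with $\alpha_j=1/2$ on $T$. So even the knowledge that 99% of instruments are valid does not permit consistent separation.

### A.2 A Smooth First Stage Is Not Enough

Let $T$ contain each instrument independently with probability $1/4$, and let $\vartheta$ be uniform on the circle. Give the other half $D=\cos(\vartheta+X)$ and $Y=-D\sin\vartheta$. All instruments are valid.

The angle $\vartheta'=\vartheta+X$ is also uniform and independent of $Z$. The same data therefore arise from $D=\cos\vartheta'$, a zero treatment effect and $g=-\cos\vartheta'\sin(\vartheta'-X)$. Now $E[g\mid Z]=\frac12\sin X$ in this half, so

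$$\alpha_j=\tfrac14\sqrt J\,\sin(J^{-1/2})\cos^{|T|-1}(J^{-1/2})\ge c\quad\text{for }j\in T.$$

Both explanations satisfy the majority condition of Theorem 2. The linear index thus cannot be replaced by smoothness alone. Gunsilius (2021) gives a general nontestability result for continuous treatments.

### A.3 Exact Selection Needs Shared Compliers

In Construction I of Appendix B.7, draw $(b_1,a_1)$ from the majority prior with $\omega=1$, and set all other coordinates to zero. Every condition of Theorem 3 except Assumption 5 holds, with $w_0=1/2$. Any procedure misclassifies instrument 1 with probability at least $1/4$.

## Appendix B. Proofs

We use two standard results (Boucheron et al. 2013, Chapters 2 and 11).

*Bernstein's inequality.* Suppose $E|X|^p\le p!\,\nu b^{p-2}/2$ for all integers $p\ge2$. Then the mean of $n$ independent copies is within $\sqrt{2\nu x/n}+bx/n$ of $EX$ with probability at least $1-2e^{-x}$.

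*Symmetrization and contraction.* Let $\psi_j$ be independent random 1-Lipschitz functions with $\psi_j(0)=0$. For a bounded set $\mathcal D\subset\mathbb R^J$ and a vector $\sigma$ of independent fair signs,

$$E\sup_{\delta\in\mathcal D}\sum_j\{E\psi_j(\delta_j)-\psi_j(\delta_j)\}\le2E\sup_{\delta\in\mathcal D}\sigma'\delta.\tag{5}$$

Assumptions 1 and 2 also give

$$E(\hat\Gamma_j-\Gamma_j)^2+E\|\hat\pi_j-\pi_j\|^2\le CJ/n.\tag{6}$$

In B.1–B.3 the population is held fixed.

### B.1 Proof of Theorem 1

In case (C) put $\bar y(s)=y(s,U)$. In case (B) put

$$\bar y(s)=\int_{-s}^\infty E[\tau\mid v,\gamma,\varepsilon=e]\,\phi(e)\,de .$$

In both cases $h_j=\sqrt J\,E[Z_j\bar y(S)]$. The gradient of $\bar y$ is $C$-Lipschitz, and $\beta=\nabla\bar y(S)$ satisfies $E\|\beta\|^2\le C$.

Let $S_{-j}=S-\gamma_jZ_j$. The variable $Z_j$ is independent of $(S_{-j},U)$. Expanding around $S_{-j}$ gives

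$$E[Z_j\bar y(S)]=E[\gamma_j'\nabla\bar y(S_{-j})]+O(E\|\gamma_j\|^2)=E[\gamma_j'\beta]+O(1/J).$$

So $h^0_j=\sqrt J\,E[\gamma_j'\beta]$ satisfies $|h_j-h_j^0|\le CJ^{-1/2}$. By the Cauchy–Schwarz inequality,

$$|a'h^0|\le(E\|\beta\|^2)^{1/2}(a'Ga)^{1/2}\quad\text{for all }a.$$

The right side is the support function of $\{G^{1/2}b:\|b\|^2\le E\|\beta\|^2\}$, so $h^0$ lies in this set. ∎

In particular, $h$, $h^0$ and all elements of $\mathcal E$ have entries bounded by $C$.

### B.2 Proof of Lemma 1

We first find $M$ and then prove concentration.

*Part 1: the mean.* We show that

$$J\,E[Q\zeta_j\zeta_k]=M_{jk}+O(1/J)\quad(j\ne k).\tag{7}$$

In case (C), expanding $\|D\|^2$ gives (7) with $M=G$ and no remainder.

In case (B) we may assume $J\ge J_0$ and $|\mu|\le1/2$, since for bounded $J$ the lemma holds with $M=G$. Weighting by $\prod_j(1+\mu Z_j)$ makes the instruments independent signs with mean $\mu$. Write $E_\mu$ for this expectation given $(v,\gamma)$. For any function $F$,

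$$E_\mu[F(Z_j)\zeta_j]=\{F(1)-F(-1)\}/2 .$$

Let $S_{-jk}$ be the index without instruments $j$ and $k$. Let $\xi,\xi'$ be independent uniform variables on $[-1,1]$. Applying the identity twice gives

$$E[Q\zeta_j\zeta_k\mid v,\gamma]=\gamma_j\gamma_k\,E_\mu\Phi''(S_{-jk}+\gamma_j\xi+\gamma_k\xi').$$

Put $W=E_\mu\Phi''(S)$. The increments $\gamma_j\xi+\gamma_k\xi'$ and $\gamma_jZ_j+\gamma_kZ_k$ have mean and second moment $O(1/J)$. By Taylor expansion around $S_{-jk}$, the last expectation is therefore $W+O(1/J)$. This proves (7) with $M=J\,E[W\gamma\gamma']$.

Under $E_\mu$ the index has mean $s_0=v+\mu\sum_j\gamma_j\in[-C,-1]$ and variance $\sigma^2\le A$. Replace its summands one at a time by normal variables with the same mean and variance. The total change in $W$ is $O(\sum_j|\gamma_j|^3)$, so

$$W=\frac1{1+\sigma^2}\,\Phi''\Big(\frac{s_0}{\sqrt{1+\sigma^2}}\Big)+O(J^{-1/2}).$$

The function $\Phi''(z)=-z\phi(z)$ is bounded below by a positive constant on compact subsets of $(-\infty,0)$. Hence $c\le W\le1$ for $J\ge J_0$, and $cG\preceq M\preceq G$.

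*Part 2: concentration.* In both cases $Q\ge0$ and $EQ^4\le C$. In case (B) this follows from $EQ^4\le(1+6\mu^2+\mu^4)^J$.

For a unit vector $u$, let $H=(u'\zeta)^2-\sum_ju_j^2\zeta_j^2$. The variable $u'\zeta$ is sub-Gaussian with bounded mean, so $E|H|^p\le C^pp!$. Put $L=\sqrt{n/x}$. For $p\ge2$,

$$E|\min(Q,L)H|^p\le L^{p-2}(EQ^4)^{1/2}(EH^{2p})^{1/2}\le L^{p-2}C^pp!.$$

By Bernstein's inequality, the sample mean of $\min(Q,L)H$ is within $Cs\sqrt{x/n}$ of its expectation with probability at least $1-2e^{-sx}$. Truncation changes that expectation by at most $E[Q^2|H|]/L\le C\sqrt{x/n}$.

Finally, the diagonal of $M$ and the remainder matrix in (7) both have operator norm $O(1)$. Thus $J\,E[QH]=u'Mu+O(1)$. ∎

### B.3 Approximation by the Estimated Ellipsoid

**Lemma 2.** In Algorithm 1, put $\Delta=\|\tilde M-M\|_{(k)}$. For $s\ge1$,

$$\Pr\big(\Delta>C(1+sJ\sqrt{x/n})\big)\le2e^{-sx}.$$

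Moreover $h=f^*+r$ for some $f^*\in\mathcal E$ and some $r$ with $\|r\|_{[m]}^2\le C(1+\Delta)$.

*Proof.* Note that $k\le x\le J$. The matrix $M$ is feasible in Step 2, so $\Delta\le2\|\hat M_x-M\|_{(k)}$.

For each set of $k$ coordinates take a $1/4$-net of the unit sphere. Together these nets have at most $(9eJ/k)^k\le e^{4x}$ points. The norm $\|\cdot\|_{(k)}$ is at most twice the largest absolute quadratic form on them. Lemma 1 with $s+4$ in place of $s$ now gives the tail bound.

Let $N$ be the dual norm of $\|\cdot\|_{[m]}$. Its unit ball is the convex hull of the $m$-sparse unit vectors (Argyriou et al. 2012). Two such vectors involve at most $k$ coordinates, so $|a'(M-\tilde M)a|\le\Delta N(a)^2$. By (4),

$$a'h^0\le B(a'\tilde Ma)^{1/2}+B\sqrt\Delta\,N(a).$$

The right side is the support function of $\mathcal E+\{r:\|r\|_{[m]}\le B\sqrt\Delta\}$, so this set contains $h^0$. Adding $h-h^0$, whose Euclidean norm is at most $C$, completes the proof. ∎

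For $m=J$ the lemma gives $E(1+\Delta)\le CJR_n^2$. Together with (6), this yields

$$\hat\Gamma=f^*+\alpha+\epsilon,\qquad f^*\in\mathcal E,\qquad E\|\epsilon\|^2\le CJR_n^2 .\tag{8}$$

*Proof of Corollary 1.* The first claim is (8) with $\alpha=0$. For the second, let $a$ be a unit vector orthogonal to $H_p$. Every $f\in\mathcal E$ satisfies $|a'f|\le B(AJ/p+\Delta)^{1/2}$. Project $\hat\Gamma-f=\alpha+f^*-f+\epsilon$ onto the orthogonal complement of $H_p$ and use the triangle inequality. ∎

### B.4 Proof of Theorem 2

Let $\mathcal A$ be the σ-field generated by $\Lambda$ and the sample of $(D,Z)$. The set $\mathcal E$ is $\mathcal A$-measurable. The law of that sample depends on the population only through $\Lambda$. Hence $\alpha$ has the same conditional law given $\mathcal A$ as given $\Lambda$.

Define $\psi_j(z)=\rho(\alpha_j-z)-\rho(\alpha_j)$ and $\hat\delta=\hat h-f^*\in2\mathcal E$. Since $\hat h$ is a minimizer and $\rho$ is 1-Lipschitz, (8) gives

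$$\sum_j\psi_j(\hat\delta_j)\le2\|\epsilon\|_1.\tag{9}$$

If $\alpha_j=0$, then $\psi_j(z)=\rho(z)$. In general $\psi_j(z)\ge-\rho(z)$ by subadditivity of $\rho$, and $\psi_j(z)\ge0$ when $|\alpha_j-z|\ge w$. Assumption 3 therefore implies

$$E[\psi_j(z)\mid\mathcal A]\ge\kappa\rho(z)\quad\text{for every }z.$$

Apply (5) conditionally on $\mathcal A$ with $\mathcal D=2\mathcal E$. Its right side is

$$4B\,E_\sigma\|\tilde M^{1/2}\sigma\|\le4B(\operatorname{tr}\tilde M)^{1/2}\le C\sqrt J .$$

The bound is uniform over $2\mathcal E$, so it covers $\hat\delta$ even though $f^*$ may depend on $\alpha$. Combining it with (8) and (9),

$$\kappa\,E\sum_j\rho(\hat\delta_j)\le C\sqrt J+2E\|\epsilon\|_1\le CJR_n .$$

Since $|\hat\delta_j|\le C$, we have $|\hat\delta_j|\le C\rho(\hat\delta_j)$. The first claim follows from $\hat h-h=\hat\delta-r$ and $\hat\alpha-\alpha=\epsilon-\hat\delta$.

By (6) and the boundedness of $\pi_j$ and $\hat h_j$, both $(\hat\pi'\hat\pi-\pi'\pi)/J$ and $(\hat\pi'\hat h-\pi'h)/J$ are $O_p(R_n)$. This gives the claim for $\hat\theta$.

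If $w=\infty$, replace $\psi_j(z)$ by its lower bound $(2\cdot1\{\alpha_j=0\}-1)|z|$. Inequality (9) still holds, and the argument then involves only the validity indicators. ∎

### B.5 Proof of Theorem 3

Put $\lambda=J\ell$ and $a^*=(M+\lambda I)^{-1}h^0$. We bound the three terms of

$$\check h-h^0=(Ma^*-h^0)+M(\hat a-a^*)+(\hat M_{\log J}-M)\hat a$$

in the maximum norm.

*Part 1.* By (4), $h^0=M^{1/2}b$ with $\|b\|\le B$. Let $T=\lambda(M+\lambda I)^{-1}$. Then $h^0-Ma^*=TM^{1/2}b$, with $\|T\|\le1$ and $\|TM^{1/2}\|\le\sqrt\lambda$. Take $a$ from Assumption 5 and write $e_j=(e_j-a)+a$. Since $M\preceq G$,

$$|(h^0-Ma^*)_j|\le B\|TM^{1/2}e_j\|\le B\big(\eta+\sqrt{\ell K}\big).$$

As $\ell\to0$ and $\eta$ is arbitrary, this tends to zero uniformly in $j$.

*Part 2.* The resolvent identity gives

$$\|\hat a-a^*\|\le\|\hat h-h^0\|/\lambda+\Delta\|h^0\|/\lambda^2 .$$

By Theorems 1 and 2, $\|\hat h-h^0\|^2\le C\|\hat h-h^0\|_1=O_p(J\bar R_n)$. Also $\Delta=O_p(J\bar R_n^2)$. The vector $h^0$ and the rows of $M$ have norm at most $C\sqrt J$. Hence

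$$\|M(\hat a-a^*)\|_\infty=O_p\big(\bar R_n^{1/2}/\ell+\bar R_n^2/\ell^2\big)=o_p(1).$$

*Part 3.* Condition on the population and the first half of the sample. This fixes $\hat a$, and $\|\hat a\|\le C/(\ell\sqrt J)$. If $\hat a\neq0$, apply Lemma 1 with $x=\log J$ and $s=2$ in the $2J$ directions $e_j\pm\hat a/\|\hat a\|$. By polarization, with probability at least $1-4/J$,

$$\|(\hat M_{\log J}-M)\hat a\|_\infty\le C\|\hat a\|\big(1+J\sqrt{\log J/n}\big)\le C\bar R_n/\ell\to0 .$$

These three bounds and Theorem 1 give $\|\check h-h\|_\infty\to0$ in probability.

Symmetrization and the sub-Gaussian maximal inequality, with $|Z_jY|\le A|Y|$, give $E\|\hat\Gamma-\Gamma\|_\infty\le C\sqrt{J\log J/n}\to0$. So with probability tending to one, $|\hat\Gamma_j-\check h_j-\alpha_j|<w_0/2$ for every $j$. On this event $\hat{\mathcal V}=\mathcal V$. ∎

### B.6 Proof of Theorem 4

Write $t=t_n$. We may assume $t\le1/4$, since the bound is otherwise trivial. We show that some family contains almost all valid instruments, and that no family contains many invalid ones.

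*Part 1.* We have $Jt^3\ge1$ and $m\le x\le4Jt\log(en/J)$, so $J\sqrt{x/n}\le2Jt^3$. By Lemma 2, with probability at least $1-2e^{-m}$,

$$\|r\|_{[m]}^2\le C_1^2\,mt^2 .$$

In that case fewer than $m$ entries of $r$ exceed $C_1t$ in absolute value. Take $C_0\ge C_1+1$ and define

$$\mathcal X=\{j:|\hat\Gamma_j-f_j^*-\alpha_j|>C_0t\}.$$

By (6) and Chebyshev's inequality,

$$E|\mathcal X|\le m+2Je^{-m}+CJ^2/(nt^2)\le CJt .$$

The family $\mathcal F(f^*)$ contains $\mathcal V\setminus\mathcal X$. Hence $|\tilde{\mathcal V}|\ge|\mathcal V|-|\mathcal X|$.

*Part 2.* Let

$$N^*=\max_{\delta\in2\mathcal E}\big|\{j\notin\mathcal V:|\alpha_j-\delta_j|\le2C_0t\}\big| .$$

Then $|\tilde{\mathcal V}\setminus\mathcal V|\le N^*+|\mathcal X|$.

Condition on $\mathcal A$ and $\mathcal V$, and fix a set $T$ of $s\ge Jt$ invalid instruments. Suppose that one $\delta\in2\mathcal E$ fits all of them. Comparing support functions shows that $\alpha_T$ then lies in the ellipsoid $\{\Sigma^{1/2}b:\|b\|\le1\}$, where

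$$\Sigma=8B^2\tilde M_{TT}+8C_0^2t^2s\,I .$$

The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, and $\det\Sigma\le(\operatorname{tr}\Sigma/s)^s$. Since $1/s\le t^2$, the ellipsoid has volume at most

$$\{C(1/s+t^2)\}^{s/2}\le(Ct)^s .$$

The conditional density of $\alpha_T$ is at most $A^s$. A union bound over $T$ gives

$$\Pr(N^*\ge s)\le(eJ/s)^s(CAt)^s,$$

which is at most $2^{-s}$ once $s\ge C'Jt$. Therefore $EN^*\le CJt$.

*Part 3.* By Part 1, $|\mathcal V\setminus\tilde{\mathcal V}|\le|\mathcal X|+|\tilde{\mathcal V}\setminus\mathcal V|$. This proves the first claim.

For the second, note that $\pi_j$ and $h_j$ are bounded, that $\hat\Gamma_j$ is bounded on $\tilde{\mathcal V}$, and that $\Gamma_j=h_j$ on $\mathcal V$. Divide both cross-products in the estimator by $J$. Misclassified instruments change each by $O_p(t)$, and by (6) sampling error changes each by $O_p(\sqrt{J/n})=O_p(t)$. ∎

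### B.7 Proof of Theorem 5

We use the base type of Appendix A. Given $b,a\in\mathbb R^J$, we specify the other half of the population in two ways. In both, $y(d,U)=\beta(d-v)$, $h=b/2$ and $\alpha=a/2$. Write $q=b+a$.

**Construction I.** An individual draws $k$ uniformly from $\{1,\dots,J\}$ and has

$$D=v+Z_k,\qquad\beta=\sqrt J\,b_k,\qquad g=u+\sqrt J\,a_kZ_k .$$

Then $Y=u+\sqrt J\,q_kZ_k$, so the law of the data depends only on $q$. Assumptions 1 and 2(C) hold if $\|b\|$ and $\|q\|$ are bounded by an absolute constant.

**Construction II.** An individual draws a fair sign $\xi$ and has

$$D=v+\xi\,b'Z/\sqrt J,\qquad\beta=\xi,\qquad g=u+a'Z/\sqrt J .$$

Then $Y=u+q'Z/\sqrt J$. Assumptions 1 and 2(C) hold if $b,q\in[0,1]^J$.

*Part 1: a testing bound.* In Construction II, hold $q$ and $b_{-j}$ fixed and compare two values of $b_j$ in $[0,\omega]$, where $\omega\le1$. Reveal which individuals are of the base type. The two laws then differ only in the conditional density of $D$ for the other individuals, which is

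$$p_\eta(d)=\phi(d)\,e^{-\eta/2}\cosh(d\sqrt\eta),\qquad\eta=(b'Z)^2/J .$$

The score in $\eta$ is at most $(1+d^2)/2$ in absolute value, so the Fisher information is at most $C(1+\eta^2)$. The squared Hellinger distance between $p_\eta$ and $p_{\eta'}$ is therefore at most $C(\eta-\eta')^2(1+\eta^2+\eta'^2)$.

The two values of $b'Z/\sqrt J$ differ by at most $\omega/\sqrt J$. Average over $Z$ using Khintchine's inequality, and sum over the $n$ observations. The total variation distance between the two samples then satisfies

$$\mathrm{TV}^2\le Cn\,\omega^2\big(\|b_{-j}\|^2+\omega^2\big)/J^2 .\tag{10}$$

*Part 2: the majority prior.* Independently across $j$, let $b_j$ be uniform on $\{0,\omega\}$. Let $q_j=b_j$ with probability $3/4$, and $q_j=\omega-b_j$ otherwise. In either construction, Assumption 3 holds with $\kappa=1/2$ and every $w$.

Given $q$ and $b_{-j}$, the two values of $b_j$ have probabilities $3/4$ and $1/4$. They lead to values of $\alpha_j$, and of $h_j$, that differ by $\omega/2$. The Bayes absolute error in coordinate $j$ is thus at least $\omega(1-\mathrm{TV})/8$.

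In Construction I take $\omega=J^{-1/2}$, for which $\mathrm{TV}=0$. In Construction II take $\omega=c(J/n)^{1/4}$, for which (10) gives $\mathrm{TV}\le1/2$ when $c$ is small. The larger of the two bounds proves the first claim.

*Part 3: the dispersed prior.* Independently across $j$:

- with probability $1/2$, let $b_j=0$ and let $a_j$ be uniform on $[0,1]$;
- with probability $\omega/2$, let $a_j=0$ and let $b_j$ be uniform on $[0,\omega]$;
- otherwise, let $a_j=b_j=0$.

Assumption 4 holds in either construction, with density 2. The event $0<q_j\le\omega$ has probability $\omega$. On it, given $q$ and $b_{-j}$, instrument $j$ is equally likely to be valid or invalid.

In Construction II take $\omega=c(J/n)^{1/5}$. We may assume $J\omega\ge1$, since otherwise the term $J^{-1/3}$ dominates. As $E\|b_{-j}\|^2\le J\omega^3$, inequality (10) gives

$$E\,\mathrm{TV}\le C(n\omega^5/J)^{1/2}\le1/2 .$$

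Each instrument is therefore misclassified with probability at least $\omega/4$.

In Construction I take $\omega=J^{-1/3}$, with two modifications that keep the moments bounded:

1. If $q_j>\omega$, replace the direct effect of instrument $j$ by the term $a_jZ_j/(2\sqrt J)$, given to the whole population.
2. If $\sum_kq_k^2\,1\{q_k\le\omega\}>3$, do this for all instruments and set $\beta=0$.

Neither modification changes $\alpha$ or $\Lambda$. Assumptions 1 and 2(C) now hold for every realization. When the second modification is not triggered, the law of the data still depends only on $q$.

The sum over $k\ne j$ has mean at most $J\omega^3=1$. By Markov's inequality, given $0<q_j\le\omega$, the second modification is avoided with probability at least $1/2$. Each instrument is again misclassified with probability at least $\omega/4$. The larger of the two bounds proves the second claim. ∎
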